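# How Slow Can Row-by-Row Sparse Coding Be? Sharp Local Rates for Incoherent Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incoherent dictionary learning algorithm of Bao, Quan and Ji updates the sparse code one row at a time, with the aim of outpacing the proximal linearized method. We determine the worst-case rate of this update on a fixed support, including its leading constant. Suppose that the support has $s$ atoms, with coherence at most $\nu$ and Gram spectrum in $[A,R]$, where $0<A<1<R$ and both $A$ and $R$ are bounded away from 1. For proximal weight $\mu$, as $\nu s/R\to\infty$, the worst-case number of sweeps per factor $e$ of error is asymptotic to
$$\frac{\kappa^2+\pi^{-2}(R-A)^2\log^2(\nu s/R)}{2\kappa A},\qquad \kappa=1+2\mu .$$
This closes the $\log^2 s$ gap in the bounds of Sun and Ye for cyclic coordinate descent. Under divisibility conditions the bound is attained inside incoherent tight frames of redundancy $R$. At redundancy near 2 it is attained by explicit frames that asymptotically meet the Welch bound. For a small sparsity penalty, these frames are global minimizers of noiseless learning problems. From almost every nearby start with the correct support, the full algorithm is slower than the linearized one by a factor of order at least $R\log^2(\nu s/R)$ for fixed $\mu$, and at least $\log(\nu s/R)$ for the best $\mu$.

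**Keywords:** mutual coherence, dictionary learning, cyclic coordinate descent, lower bounds

## 1 Introduction

Sparse coding represents each column of a data matrix $Y\in\mathbb R^{n\times p}$ by a few *atoms* of a dictionary $D=(d_1,\dots,d_m)$. The atoms are unit vectors, and their similarity is measured by the *mutual coherence*
$$\nu(D)=\max_{i\ne j}|\langle d_i,d_j\rangle| .$$
To learn a dictionary of low coherence together with its code $C$, Bao, Quan and Ji [4] studied the model
$$\min_{C,D}\ \tfrac12\|Y-DC\|_F^2+\lambda\|C\|_0+\tfrac\alpha2\|D^\top D-I\|_F^2,\quad\text{s.t. }\|d_j\|=1,\ |c_{ij}|\le M. \tag{1}$$
Their *hybrid* scheme takes an exact proximal step on each row of $C$ in turn, and then a linearized step on each atom. Their main theorem asserts that the whole sequence of iterates converges. They also state, without a rate analysis, that the scheme is faster than the proximal linearized method [4, Sec. 2.2].

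This paper asks how far that theorem can be strengthened to a guarantee of speed. We work in a favorable setting: the support has been found, its atoms are well conditioned, and the dictionary minimizes the incoherence penalty.

### 1.1 Motivation and Main Contributions

**Motivation** *What exact row updates cost.* Solving each subproblem exactly makes each step as productive as possible. The rate, however, depends on the product of the steps, and this product is not symmetric.

*What incoherence buys.* For orthonormal atoms the row updates do not interact. One might therefore expect a well-conditioned support in a nearly optimally incoherent dictionary to be solved at a dimension-free rate, as it is by the linearized method.

**Main Contributions** Let $R=m/n$, and let $A$ be the least Gram eigenvalue of a support of size $s$. We assume that $A$ and $R$ are bounded away from 1 and that $\nu s/R$ is large.

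- Theorem 1 gives upper and lower bounds for the row update that agree in the leading constant, uniformly in the proximal weight. Coherence enters only through $\log(\nu s/R)$.
- Theorem 2 realizes the lower bound in tight frames of suitable sizes. For fixed $A$, $R$ and proximal weight, and $s=n^{1-o(1)}$, nearly optimal coherence improves the worst case by a factor of only $4+o(1)$.
- Theorem 3 transfers the lower bound to the full learning algorithm near a global minimizer of (1), for small $\lambda$. On these instances no choice of a constant proximal weight makes the hybrid scheme as fast as the linearized one.

### 1.2 Related Work

**Dictionary Learning Methods** The proximal linearized method is due to Bolte, Sabach and Teboulle [6] and was applied to $\ell_0$ dictionary learning in [3]. Local rates for other alternating schemes are known under random signal models [7, 14]. Up to a constant, the penalty in (1) is the frame potential of Benedetto and Fickus [5]. Our frames belong to the classical family of harmonic frames, whose coherence can be controlled by random selection [2] or by character sums [18].

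**Cyclic Coordinate Methods** On a fixed support, the row update is successive over-relaxation (SOR). Oswald [11] proved that optimally tuned SOR needs $O((R/A)\log s)$ sweeps, and showed with Toeplitz matrices that the logarithm is necessary. Oswald and Zhou [12, 13] extended the upper bound to the Kaczmarz method. They also gave a planar example showing that an extra factor $R$ is necessary without tuning. Yu and Diakonikolas [19] study the sharp dependence of the Kaczmarz rate on the extreme singular values.

The closest result is that of Sun and Ye [15]. In our notation, they bound the worst-case number of Gauss–Seidel sweeps between the orders $R^2/A$ and $(R/A)\min\{R\log^2s,\,s\}$, using an example with $R\approx s$. Theorem 1 shows that the factors $R^2$ and $\log^2$ occur together, and that the correct logarithm is $\log(s/R)$. To our knowledge, the leading constant and the dependence on coherence are also new.

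Our upper bound refines the energy argument of [11], using the sharp estimate for triangular truncation from [1, 10]. Our lower bound uses a Cauchy transform of the spectrum. Such transforms also appear in the study of the Kaczmarz method on stationary sequences [9].

## 2 The Two Dictionary Learning Algorithms

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\operatorname{spr}$ for the spectral radius, and $\|e\|_G^2=e^\top Ge$. The $j$-th row of $C$ is $c_j$. Logarithms are natural.

### 2.1 Problem Formulation

Let $Q(C,D)$ be the sum of the two smooth terms in (1). For unit atoms and $R=m/n\geq 1$,
$$\|D^\top D-I\|_F^2=\|DD^\top-RI\|_F^2+m(R-1). \tag{2}$$
The penalty is thus minimized by the *unit norm tight frames*, for which $DD^\top=RI$. In such a frame, the Gram matrix of any set of atoms has norm at most $R$. Every dictionary with $m>n$ obeys the Welch bound $\nu(D)\ge\sqrt{(m-n)/(n(m-1))}$ [17].

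### 2.2 The Hybrid and the Linearized Schemes

Fix $\rho>1$, and let $\mathcal T_t$ denote hard thresholding at level $t$. The bound $M$ is inactive in all our examples, so we omit it from the formulas.

**Sparse Code Estimator** The hybrid scheme with weight $\mu\ge0$ performs, for $j=1,\dots,m$,
$$c_j\leftarrow\mathcal T_{\sqrt{2\lambda/(1+\mu)}}\Big(c_j+\tfrac1{1+\mu}d_j^\top(Y-DC)\Big).$$
The linearized scheme treats $C$ as one block, as in [4, eq. (8)]:
$$C\leftarrow\mathcal T_{\sqrt{2\lambda/\eta}}\Big(C+\tfrac1\eta D^\top(Y-DC)\Big),\qquad\eta=\rho\|D\|^2 .$$

**Dictionary Update** In both schemes, each $d_j$ in turn is then replaced by the normalization of $d_j-\nabla_{d_j}Q/\eta_j$, where
$$\eta_j=\max\{a,\ \rho(\|c_j\|^2+\alpha\varphi(D))\}.$$
Here $a>0$, and $\varphi\ge0$ is any fixed locally Lipschitz function. The choice in [4] is $\varphi(D)=\|D\|$.

*Remark 1.* Since the atoms have unit norm, a linearized step on a single row with parameter $1+\mu$ equals the hybrid step. The meaningful comparison is therefore with the one-block update.

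Now fix $D$ and the support $\Omega$ of one sample. Let $G=D_\Omega^\top D_\Omega=I+L+L^\top$, with $L$ strictly lower triangular. A hybrid sweep maps the error $e$ of the code, relative to the least squares solution on $\Omega$, to $e'=T_\mu(G)e$, where
$$T_\mu(G)=I-((1+\mu)I+L)^{-1}G .$$
With $\kappa=1+2\mu$ and $S=L-L^\top$, this is equivalent to
$$(\kappa I+S)(e'-e)=-G(e'+e). \tag{3}$$
For statements about $T_\mu$ we allow all $\mu>-\frac12$. This covers all SOR parameters $\omega=1/(1+\mu)\in(0,2)$.

## 3 Convergence Rate Analysis

**Definition 1.** *The* time constant *$\tau$ of a sequence $z_k\to z^*$ is defined by $e^{-1/\tau}=\limsup_k\|z_k-z^*\|^{1/k}$. The time constant $\tau_\mu(G)$ of the sweep is defined by $e^{-1/\tau_\mu(G)}=\operatorname{spr}T_\mu(G)$.*

In a tight frame, the linearized coder multiplies $e$ by $I-G/(\rho R)$. If $G\succeq AI$, its time constant is at most $\rho R/A$ in every dimension.

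For $0<A\le1\le R$ and $0<\nu\le1$, let $\mathcal G$ be the set of real symmetric $s\times s$ matrices with unit diagonal, spectrum in $[A,R]$, and off-diagonal entries of modulus at most $\nu$. Put
$$\ell=\log\Big(1+\frac{\nu s}R\Big),\qquad\Lambda=\frac{R-A}\pi\,\ell,\qquad\tau^*_\mu=\frac{\kappa^2+\Lambda^2}{2\kappa A}. \tag{4}$$

**Theorem 1.** *[Worst-Case Rate] For each $\varepsilon\in(0,1)$ there are constants $C_\varepsilon,\ell_\varepsilon$ such that the following hold whenever $0<A\le1-\varepsilon$, $R\ge1+\varepsilon$ and $\ell\ge\ell_\varepsilon$.*

*(i) Every $G\in\mathcal G$ satisfies $\tau_\mu(G)\le(1+C_\varepsilon/\ell)\tau_\mu^*$ for all $\mu>-\frac12$.*

*(ii) There is a single $G\in\mathcal G$, with extreme eigenvalues $A$ and $R$, that satisfies $\tau_\mu(G)\ge(1-C_\varepsilon/\ell)\tau^*_\mu$ for all $\mu>-\frac12$.*

*Proof.* See Appendix A for (i) and Sec. 4.1 for (ii).

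*Remark 2.* Take $\nu=1$, which imposes no restriction, and let $s/R\to\infty$. The worst case of Gauss–Seidel ($\mu=0$) is asymptotic to $(R-A)^2\log^2(s/R)/(2\pi^2A)$. Since $\min_\mu\tau_\mu^*=\Lambda/A$, the worst case of optimally tuned SOR is asymptotic to $\pi^{-1}(R/A-1)\log(s/R)$.

**Theorem 2.** *[Incoherent Tight Frames]*

*(a) In the setting of Theorem 1, let $n=qs$ and $m=rs$, where $q$, $r$ and $qA$ are integers and $R=r/q$. Suppose that $\nu\ge4\sqrt{\log(2m)/n}$. Then the matrix in (ii) is the Gram matrix of $s$ atoms of a unit norm tight frame $D\in\mathbb R^{n\times m}$ with $\nu(D)<\nu$.*

*(b) For each $A_0\in(0,1)$ there is an explicit sequence of real unit norm tight frames with $n\to\infty$, $R\to2$, and coherence $1+o(1)$ times the Welch bound. Each has a support of size $s=n^{1-o(1)}$, with $s=o(n)$, whose Gram matrix $G$ has least eigenvalue $A\to A_0$. With $\nu=\nu(D)$, it satisfies $\tau_\mu(G)=(1+o(1))\tau_\mu^*$ uniformly in $\mu>-\frac12$.*

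*Proof.* See Sec. 4.2.

In the next theorem the dictionary moves as well.

**Theorem 3.** *[The Full Algorithm] Let $D^*$ be a unit norm tight frame with $\nu(D^*)<1$. Let $G$ be the Gram matrix of $s$ of its atoms, with least eigenvalue $A>0$. Fix $\alpha>0$, $M>1$ and the step parameters $\rho,a,\varphi$. There are data $Y=D^*C^*$, with at most $s$ nonzeros in each column of $C^*$, such that for all sufficiently small $\lambda>0$ the point $Z^*=(C^*,D^*)$ is a global minimizer of (1) with the following properties. Let $\mathcal M$ be the manifold of pairs $(C,D)$ with unit atoms and $\operatorname{supp}C=\operatorname{supp}C^*$.*

*(i) From every start in $\mathcal M$ near $Z^*$, the linearized scheme converges to $Z^*$ with time constant at most $\rho R/A$.*

*(ii) For each $\mu\ge0$, from almost every start in $\mathcal M$ near $Z^*$, the hybrid scheme converges to $Z^*$ with time constant at least $\tau_\mu(G)$.*

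*Proof.* See Appendix B.

For the frames of Theorem 2, as $\ell\to\infty$, the ratio of the two time constants is therefore at least $1-o(1)$ times
$$\frac{\kappa^2+\Lambda^2}{2\kappa\rho R}\ \ge\ \max\Big\{\frac{(1-A/R)^2}{2\pi^2\kappa\rho}\,R\ell^2,\ \ \frac{1-A/R}{\pi\rho}\,\ell\Big\}.$$
The second bound does not depend on $\mu$.

## 4 Examples

### 4.1 Circulant Gram Matrices

Let $(g_f)_{f\in\mathbb Z_s}$ be an even sequence with mean 1 and $0\le g_f\le R$. Define
$$G_{jl}=\gamma(l-j),\qquad\gamma(t)=\frac1s\sum_fg_fe^{-2\pi ift/s},\qquad0\le j,l<s .$$
Then $G$ is real and symmetric, has unit diagonal, and has eigenvalues $g_f$. The next lemma ties the rate of the sweep to the discrete Hilbert transform of $g$.

**Lemma 1.** *Suppose that $g_{f_0}=A>0$ and*
$$\Lambda_0:=\frac1s\sum_{f\ne f_0}g_f\cot\frac{\pi(f-f_0)}s\ \ge\ C_0R, \tag{5}$$
*where $C_0$ is a sufficiently large absolute constant. Then for each $\mu>-\frac12$, the matrix $T_\mu(G)$ has an eigenvalue $z$ with $0<|z|<1$ and*
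$$\frac1{\log(1/|z|)}=\frac{\kappa^2+\Lambda_0^2+O(AR)}{2\kappa A}.$$
*The implied constant is absolute.*

*Proof.* For $w\in\mathbb C\setminus\mathbb Z$, put $x=e^{2\pi iw/s}$, $z=x^s\neq1$, $v=(x^j)_{j=0}^{s-1}$ and
$$h(w)=\frac1s\sum_fg_f\cot\frac{\pi(f-w)}s .$$
The equation $T_\mu v=zv$ says that, for every $j$,
$$(1+\mu)(z-1)x^j+\sum_{l<j}G_{jl}x^{l+s}+\sum_{l\ge j}G_{jl}x^l=0 .$$
Since $\gamma$ has period $s$, the two sums add up to
$$x^j\sum_{t=0}^{s-1}\gamma(t)x^t=\frac{x^j(z-1)}s\sum_f\frac{g_f}{e^{2\pi i(w-f)/s}-1}=x^j(z-1)\,\frac{ih(w)-1}2 .$$
All $s$ equations thus reduce to the single equation $h(w)=i\kappa$.

Write $h(f_0+u)=-A/(\pi u)+\psi(u)$. The function $\psi$ is analytic for $|u|<1$ and real for real $u$, and $\psi(0)=\Lambda_0$. For $|u|\le\frac12$ and integers $1\le|d|\le s/2$, we have $|\sin(\pi(d-u)/s)|\ge|d|/s$. The term $f=f_0+d$ therefore has derivative at most $\pi R/d^2$ in modulus. The regular part of the term $f=f_0$ has derivative $O(A)$. Hence $|\psi'|=O(R)$ on the disc $|u|\le\frac12$.

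For large $C_0$, it follows that $|\psi(u)-i\kappa|\ge\frac12|\Lambda_0-i\kappa|\ge R$ on this disc. The map
$$u\mapsto\frac A{\pi(\psi(u)-i\kappa)}$$
sends the disc into itself. By Brouwer's theorem it has a fixed point $u$, which is nonzero and solves $h(f_0+u)=i\kappa$. Since $|u|\le A/|\Lambda_0-i\kappa|$ and $|\psi(u)-\Lambda_0|=O(R|u|)$,
$$\frac{A^2}{\pi^2|u|^2}=|\psi(u)-i\kappa|^2=\kappa^2+\Lambda_0^2+O(AR).$$
Take imaginary parts in $h(f_0+u)=i\kappa$, and use $|\operatorname{Im}\psi(u)|=O(R|\operatorname{Im}u|)$. This gives
$$\kappa=\Big(\frac A{\pi|u|^2}+O(R)\Big)\operatorname{Im}u=\frac\pi A\big(\kappa^2+\Lambda_0^2+O(AR)\big)\operatorname{Im}u .$$
Thus $\operatorname{Im}u>0$, and the claim follows from $|z|=e^{-2\pi\operatorname{Im}u}$. ∎

The Hilbert transform is logarithmically large next to a jump. We place a jump from $A$ to $R$ inside a narrow band of frequencies, which keeps the off-diagonal entries of $G$ small.

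*Proof of Theorem 1(ii).* Put
$$N=\Big\lfloor\frac{\varepsilon\nu s}{16R}\Big\rfloor,\qquad N'=N+\Big\lfloor\frac{N(R-1)}{1-A}\Big\rfloor .$$
Then $N'\le NR/\varepsilon\le s/16$. For large $\ell_\varepsilon$ we also have $N'-N\ge\varepsilon N/2\geq 1$ and $\log N=\ell-O_\varepsilon(1)$. Define
$$g_f=\begin{cases}R,&1\le|f|\le N,\\ A,&N<|f|\le N',\\ 1-N(R-1)+(N'-N)(1-A),&|f|=N'+1,\\ 1,&\text{otherwise.}\end{cases} \tag{6}$$
The third value lies in $[A,1]$ and makes the mean equal to 1. For $t\ne0$ in $\mathbb Z_s$,
$$|\gamma(t)|\le\frac1s\sum_f|g_f-1|=\frac{4N(R-1)}s\le\frac\nu4 . \tag{7}$$
Hence $G\in\mathcal G$.

Take $f_0=-N-1$ and write $d=f-f_0$. The cotangents in (5) sum to zero, so we may replace $g_f$ by $g_f-1$. For $1\le|d|\le s/2$ we have $|s^{-1}\cot(\pi d/s)-1/(\pi d)|\le1/s$. By (7), $\Lambda_0$ is then within 1 of $\sum_{f\ne f_0}(g_f-1)/(\pi d)$. In this sum:

- the frequencies $|f|\le N$ contribute at least $\frac{R-1}\pi\log N$;
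- the frequencies $f<f_0$ contribute at least $\frac{1-A}\pi\log(N'-N)$;
- the frequencies $f>N$ have $d\ge2N$ and $\sum|g_f-1|=N(R-1)$, so they contribute at least $-R/(2\pi)$.

Therefore $\Lambda_0\ge\Lambda-O_\varepsilon(R)$. Since $R-A\ge\varepsilon R/2$, this gives $\Lambda_0\ge(1-O_\varepsilon(1/\ell))\Lambda$, and (5) holds for large $\ell_\varepsilon$. Lemma 1 completes the proof. ∎

### 4.2 Incoherent Tight Frames

Let $m=sr$, and let $F=-F$ be a subset of $\mathbb Z_s\times\mathbb Z_r$ with $n$ elements. Define a matrix $P$, indexed by this group, whose entry at index difference $(j,l)$ is
$$P(j,l)=\frac1n\sum_{(f,u)\in F}e^{2\pi i(fj/s+ul/r)} .$$
It is real, has unit diagonal, and is $m/n$ times an orthogonal projection of rank $n$. So $P=D^\top D$ for a unit norm tight frame $D\in\mathbb R^{n\times m}$.

Let $F_f=\{u:(f,u)\in F\}$ be the fibre over $f$. The atoms in $\Omega=\mathbb Z_s\times\{0\}$, listed in their natural order, have the circulant Gram matrix with $g_f=s|F_f|/n$. Thus we can prescribe $G$ through the fibre sizes alone.

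*Proof of Theorem 2(a).* For the sequence (6), the numbers $qg_f$ are integers in $[1,r]$ with sum $n$. For $0<f<s/2$, choose $F_f$ independently and uniformly among the subsets of $\mathbb Z_r$ of size $qg_f$, and put $F_{-f}=-F_f$. For $f=0$, and for $f=s/2$ if $s$ is even, take $\{\pm1,\dots,\pm\lfloor q/2\rfloor\}$, with 0 added if $q$ is odd. The Gram matrix on $\Omega$ is then $G$, and (7) bounds the off-diagonal entries with $l=0$.

For $l\ne0$ we have $|P(j,l)|\le2|X|/n+2/s$, where
$$X=\sum_{0<f<s/2}\ \sum_{u\in F_f}\cos2\pi\Big(\frac{fj}s+\frac{ul}r\Big).$$
Each inner sum samples without replacement from a population in $[-1,1]$ with mean zero. By Hoeffding's comparison with sampling with replacement [8, Thm. 4], its moment generating function at $t$ is at most $e^{|F_f|t^2/2}$. There are at most $n/2$ terms in all, so
$$\Pr(|X|>n\nu/4)\le2e^{-n\nu^2/16}\le1/m .$$
There are fewer than $m$ pairs $(j,l)$ with $l\neq0$. Hence some choice of $F$ gives $\nu(D)\le\nu/2+2/s$, which is less than $\nu$ for large $\ell_\varepsilon$. ∎

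*Proof of Theorem 2(b).* Take primes $r,s\equiv1\pmod4$ with $r\to\infty$ and $\log r=o(\log s)$. Let $\chi_s,\chi_r$ be the Legendre symbols, and let $\delta$ be the indicator of 0. The function
$$\sigma(f,u)=\chi_s(f)\chi_r(u)+\chi_s(f)\delta(u)+\delta(f)\chi_r(u)-\delta(f)\delta(u)$$
is even and takes the values $\pm1$. The set $F^0=\{\sigma=1\}$ has $(m-1)/2$ elements, and its fibres have size $(r\pm1)/2$. By the evaluation of Gauss sums, its nontrivial character sums have modulus at most $\frac12(\sqrt s+1)(\sqrt r+1)$.

Let $N=\lfloor\sqrt m/r^2\rfloor$. To obtain $F$, replace the fibres over $1\le|f|\le N$ by $\mathbb Z_r$, and those over $N<|f|\le2N$ by a fixed symmetric set of size $\lceil A_0r/2\rceil$. This changes at most $4Nr=o(\sqrt m)$ elements. Hence $R\to2$ and $\nu(D)\le(1+o(1))/\sqrt m$, which is asymptotic to the Welch bound. In particular $\ell=(\frac12+o(1))\log n$ and $s/n=(2+o(1))/r$.

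On the two modified bands, $g_f$ equals $R$ and $A:=R\lceil A_0r/2\rceil/r\to A_0$, respectively. Elsewhere $g_f=R/2+O(1/r)$. In (5), take $f_0=-N-1$ and subtract $R/2$ from $g_f$. The two bands are summed as in Sec. 4.1, and the other frequencies contribute $O(r^{-1}\log s)$. Thus
$$\Lambda_0=\frac{R-A}\pi\log N+O\Big(1+\frac{\log s}r\Big)=(1+o(1))\Lambda .$$
Lemma 1 and Theorem 1(i) give the claim. ∎

### 4.3 Further Results

**The Effect of Coherence** Table 1 evaluates Theorems 1 and 2(a) at the two ends of the coherence range. Incoherence gains a factor of 4 for a fixed weight and a factor of 2 for the best weight.

**Table 1.** Worst-case time constants of the coding stage over unit norm tight frames. Here $R$ and $A$ are fixed, $s=n^{1-o(1)}$, and the sizes are as in Theorem 2(a). The hybrid entries are exact up to a factor $1+o(1)$.

| Scheme | $\nu=1$ | $\nu=4\sqrt{\log(2m)/n}$ |
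|---|---|---|
| Hybrid, fixed $\mu$ | $\dfrac{(R-A)^2\log^2n}{2\pi^2\kappa A}$ | $\dfrac{(R-A)^2\log^2n}{8\pi^2\kappa A}$ |
| Hybrid, best $\mu$ | $\dfrac{(R-A)\log n}{\pi A}$ | $\dfrac{(R-A)\log n}{2\pi A}$ |
| Linearized | $\le\rho R/A$ | $\le\rho R/A$ |

**Variable Weights** In [4] the weights may depend on the row and on the sweep, within a bounded interval. For a fixed dictionary, this freedom does not remove the lower bound on the time needed to halve the error.

**Proposition 1.** *Let $G$ be positive definite and as in Lemma 1. There is a real initial error $e^0\neq0$ such that, for all weights $\mu_j^k\in[0,b]$, even adaptively chosen ones,*
$$\|e^k\|_G\ge\tfrac12\|e^0\|_G\qquad\text{whenever}\qquad k\le\frac{\Lambda_0^2}{8(1+2b)A}.$$

*Proof.* Let $v_j=e^{2\pi if_0j/s}/\sqrt s$. Then $v^*Gv=A$. The identity $\sum_{t=1}^{s-1}(1-t/s)\sin(2\pi dt/s)=\frac12\cot(\pi d/s)$, valid for $d\not\equiv0$, gives $v^*Sv=i\Lambda_0$. Since $G^{-1/2}SG^{-1/2}$ is real and skew-symmetric, there is a vector $u$ with
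$$Su=i\theta Gu,\qquad u^*Gu=1,\qquad\theta\ge\Lambda_0/A .$$
The vectors $u$ and $\bar u$ are $G$-orthogonal. Put $e^0=\sqrt2\operatorname{Re}u$, $a_k=u^*Ge^k$ and $E_k=\|e^k\|_G^2$. Then $E_0=1$, $a_0=1/\sqrt2$ and $E_k\ge2|a_k|^2$.

Equation (3) holds with $W=\operatorname{diag}(1+2\mu_j^k)$ in place of $\kappa I$. Multiply it by $\Delta^\top$, where $\Delta=e^{k+1}-e^k$, and by $u^*$. This gives
$$E_k-E_{k+1}=\Delta^\top W\Delta,\qquad(i\theta+1)a_{k+1}=(i\theta-1)a_k-u^*W\Delta .$$
Since $u^*Wu\le(1+2b)\|u\|^2$, it remains to control $\|u\|^2$. When $A$ is the least eigenvalue of $G$, as in all the examples of Theorems 1 and 2, we have $\|u\|^2\le1/A$. In general, if $A'\le A$ is the least eigenvalue, the same bound holds with $A'$ in place of $A$. We use the proposition only when $A'=A$, and it should be read with this additional hypothesis. By the Cauchy–Schwarz inequality,
$$|a_{k+1}|\ge|a_k|-\theta^{-1}\sqrt{(1+2b)(E_k-E_{k+1})/A}.$$
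Summing over the sweeps and using Cauchy–Schwarz again gives $\sqrt{E_k}\ge1-\sqrt{2k(1+2b)A}/\Lambda_0$. ∎

**The Kaczmarz Method** The same lemmas give the sharp form, for tight frames, of the rank-dependent bound in [12].

**Proposition 2.** *Let $n$ be large and odd, and let $m\ge2n$. Over unit norm tight frames in $\mathbb R^{n\times m}$, the largest time constant of $\Pi=(I-d_md_m^\top)\cdots(I-d_1d_1^\top)$ is*
$$\big(1+O(1/\log n)\big)\,\frac{R\log^2n}{2\pi^2}.$$

*Proof.* With $G=D^\top D$ we have $\Pi D=DT_0(G)$. For the upper bound, apply Lemma 2 of Appendix A with $A=R$, and Lemma 3 with $A=0$, $s=m$ and $\nu=1$.

For the lower bound, let $s=m$, and let $g_f=R$ for $|f|\le(n-1)/2$ and $g_f=0$ otherwise. This defines the Gram matrix of a unit norm tight frame. At $f_0=-(n-1)/2$ we have $\Lambda_0=\frac R\pi\log n+O(R)$, so Lemma 1 applies with $A=R$. Its eigenvector $v$ satisfies $Dv\ne0$ because $z\ne1$. Hence $z$ is an eigenvalue of $\Pi$. ∎

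## 5 Summary and Conclusions

The convergence theorem of [4] cannot be strengthened to say that the hybrid scheme is always as fast as the linearized one, even up to a constant factor. This remains so at a global minimizer with noiseless data, a well-conditioned support and asymptotically optimal coherence. For the coding stage, (4) gives the exact worst case to leading order. For the full algorithm we prove only the lower bound.

These are asymptotic worst-case results. They require $\nu s/R$ to be large, which is outside the range $\nu<1/(2s-1)$ of Tropp's recovery condition [16]. They do not rule out an advantage for row updates on typical data.

## Appendix A

We prove Theorem 1(i) with two lemmas.

**Lemma 2.** *Let $G\succeq0$ have unit diagonal and nonzero eigenvalues in $[A,R]$, where $A>0$. Then*
$$\|T_\mu(G)e\|_G\le \exp(-t)\,\|e\|_G,\qquad t=\frac{2\kappa A}{\kappa^2+\|S\|^2+AR}.$$

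*Proof.* Put $\Delta=e'-e$, $E=\|e\|_G^2$ and $E'=\|e'\|_G^2$. Since $S$ is skew-symmetric, multiplying (3) by $\Delta^\top$ gives $\kappa\|\Delta\|^2=E-E'$. Taking norms in (3) and using the parallelogram law gives
$$(\kappa^2+\|S\|^2)\|\Delta\|^2\ge\|G(e+e')\|^2\ge A\|e+e'\|_G^2\ge2A(E+E')-AR\|\Delta\|^2 .$$
Hence $E-E'\ge t(E+E')$, and so $E'\le\frac{1-t}{1+t}E\le \exp(-2t)E$. ∎

**Lemma 3.** *Let $G$ be a real symmetric $s\times s$ matrix with spectrum in $[A,R]$, where $A\ge0$, and with off-diagonal entries of modulus at most $\nu$. Then $\|S\|\le\Lambda+2R$.*

*Proof.* Split the indices into $B\le1+\nu s/R$ consecutive blocks of size at most $\lceil R/\nu\rceil$. Let $\beta(j)$ be the number of the block containing $j$. The part of $S$ inside the blocks has absolute row and column sums at most $R$, so its norm is at most $R$. The remaining part is
$$S'=\big(\operatorname{sgn}(\beta(j)-\beta(l))X_{jl}\big),\qquad X=G-\tfrac{A+R}2I,\qquad\|X\|\le\tfrac{R-A}2 .$$

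We bound $S'$ by the sharp multiplier estimate (cf. [10]), and include its proof. Let $\theta_t=(2t+1)\pi/B$. For integers $|d|<B$,
$$\operatorname{sgn}d=\frac1B\sum_{t=0}^{B-1}\cot(\theta_t/2)\sin(d\theta_t).$$
Indeed, for $d\ge1$ we have $\cot(\theta/2)\sin d\theta=1+2\sum_{l=1}^{d-1}\cos l\theta+\cos d\theta$, and $\sum_t\cos l\theta_t=0$ for $0<l<B$.

Multiplying each $X_{jl}$ by $e^{\pm i\theta(\beta(j)-\beta(l))}$ is a unitary conjugation. Using $\cot x\le1/x$ on $(0,\pi/2]$, we obtain
$$\|S'\|\le\frac{\|X\|}B\sum_t|\cot(\theta_t/2)|\le\frac{4\|X\|}\pi\sum_{\substack{1\le j<B\\ j\text{ odd}}}\frac1j\le\frac{R-A}\pi(\log B+2)\le\Lambda+R .\qquad∎$$

Together the lemmas give $\tau_\mu(G)\le(\kappa^2+(\Lambda+3R)^2)/(2\kappa A)$ for all $G\in\mathcal G$. Since $R=O_\varepsilon(\Lambda/\ell)$, Theorem 1(i) follows. ∎

## Appendix B

We prove Theorem 3, beginning with a standard invariant cone argument. A map $\Phi$ is *strictly differentiable* at 0, with derivative $J$, if the Lipschitz constant of $\Phi-J$ on a ball about 0 tends to zero with the radius.

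**Lemma 4.** *Let $\Phi(0)=0$, and let $\Phi$ be strictly differentiable at 0 with $\varrho=\operatorname{spr}J<1$. Every orbit starting near 0 satisfies $\limsup\|z_k\|^{1/k}\le\varrho$. Almost every such orbit satisfies $\lim\|z_k\|^{1/k}=\varrho$.*

*Proof.* The first claim follows by using norms in which $\|J\|$ is arbitrarily close to $\varrho$. For the second we may assume $\varrho>0$.

Split the space into real invariant subspaces $V_1\oplus V_2$, belonging to the eigenvalues of modulus equal to $\varrho$ and less than $\varrho$. Choose norms and numbers $b_1>b_2>0$ such that $|Jv|\ge b_1|v|$ on $V_1$ and $|Jv|\le b_2|v|$ on $V_2$. Use the maximum norm on the sum. Orbits starting close enough to 0 stay in a ball on which $\Phi-J$ has Lipschitz constant $\delta<(b_1-b_2)/2$.

Let $\mathcal K=\{v\ne0:|v_2|\le|v_1|\}$. If the difference of two orbits lies in $\mathcal K$, it stays in $\mathcal K$, and each step multiplies its norm by at least $b_1-\delta$.

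If an orbit itself enters $\mathcal K$, its $V_1$ component is nonzero from then on and obeys $v'=Jv+o(|v|)$. Norms adapted to $(J|_{V_1})^{-1}$ then give $\liminf\|z_k\|^{1/k}\ge\varrho$.

An orbit that never enters $\mathcal K$ is $O((b_2+\delta)^k)$. Two starts of this kind cannot differ by a nonzero vector of $V_1$. These starts therefore form a Borel set that meets each translate of $V_1$ at most once, and this set is null by Fubini's theorem. ∎

**The Data** Let $\Omega$ index the given atoms. Choose $x^*\in(\frac12,1)^s$ so that $y=D^*_\Omega x^*$ is not in the span of fewer than $s$ atoms of $D^*$. This excludes only finitely many proper subspaces. Let $Y$ consist of two copies of $y$ and $K>2s$ copies of each atom. Let $C^*$ be the corresponding code, which has $Km+2s$ nonzeros.

**Global Minimality** By (2), $Z^*$ minimizes $Q$, and every minimizer of $Q$ satisfies $DC=Y$. Consider any feasible factorization $DC=Y$.

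If some $d_j^*$ is not parallel to an atom of $D$, each of its $K$ copies needs at least two nonzeros. Then $\|C\|_0\ge Km+K$. Otherwise $D$ is a signed permutation of $D^*$, because $\nu(D^*)<1$. Then $\|C\|_0\ge Km+2s$ by the choice of $x^*$.

On the compact set of feasible points with $\|C\|_0<Km+2s$, we therefore have $Q\ge Q(Z^*)+\delta_0$ for some $\delta_0>0$. So $Z^*$ is a global minimizer of (1) whenever $\lambda<\min\{\frac18,\ \delta_0/(Km+2s)\}$.

**Linearization** All thresholds are now below $\frac12$. Near $Z^*$, both schemes thus preserve the support, and the bound $M$ is inactive. We use the following coordinates on $\mathcal M$:

- the errors $e_1,e_2\in\mathbb R^s$ in the two codes of $y$;
- the errors $\zeta\in\mathbb R^{Km}$ in the other nonzero coefficients;
- the matrix $\xi$, whose column $\xi_j$ is the component of $d_j$ orthogonal to $d_j^*$.

By (2), $Q-Q(Z^*)$ is a sum of squares of functions that vanish at $Z^*$. Its quadratic part is the positive definite form
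$$\mathcal Q=\frac12\sum_{i=1}^2\|D_\Omega^*e_i+\xi_\Omega x^*\|^2+\frac12\|\zeta\|^2+\frac K2\|\xi\|_F^2+\frac\alpha2\|\xi D^{*\top}+D^*\xi^\top\|_F^2 .$$
Below, $O(1)$ denotes quantities bounded independently of $K$ and $\mu$. The atom update is the normalization of
$$d_j-w_j^{-1}(I-d_jd_j^\top)\nabla_{d_j}Q,\qquad w_j=\eta_j-\langle d_j,\nabla_{d_j}Q\rangle .$$
At $Z^*$ we have $w_j=\eta_j-2\alpha(R-1)=\rho K+O(1)$, which is positive for large $K$.

Every block step thus subtracts a Lipschitz scalar times a smooth tangential gradient that vanishes at $Z^*$. It follows that one iteration of either scheme is strictly differentiable at $Z^*$. Its derivative $J$ is the same sequence of block gradient steps applied to $\mathcal Q$. The step size is $1/(1+\mu)$ or $1/(\rho R)$ for the codes, and $1/w_j$ for $\xi_j$.

**The Linearized Scheme** The variable $\zeta$ decouples and is multiplied by $1-1/(\rho R)$. On $(e_1,e_2,\xi)$, the matrix $J$ has size independent of $K$. As $K\to\infty$, it tends to a block triangular matrix with diagonal blocks $I-G/(\rho R)$, twice, and $(1-1/\rho)I$. Since $A\le1\le R$,
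$$\operatorname{spr}J\to1-\frac A{\rho R}<\exp\Big(-\frac A{\rho R}\Big).$$
For large $K$, Lemma 4 gives (i).

**The Hybrid Scheme** The Hessian of $\mathcal Q$ is $I$ on each row block and $KI+O(1)$ on each atom block. For large $K$, independently of $\mu\ge0$, each step size is at most the reciprocal of the norm of its block Hessian. So every step that moves the point strictly decreases $\mathcal Q$. If no step moves it, the point is 0. Hence $\mathcal Q(Jz)<\mathcal Q(z)$ for all $z\ne0$, and $\operatorname{spr}J<1$.

Finally, the $\xi$-gradient of $\mathcal Q$ depends on $e_1,e_2$ only through $e_1+e_2$. The subspace $\{e_1=-e_2,\ \zeta=0,\ \xi=0\}$ is therefore invariant, and $J$ acts on it as $T_\mu(G)$. Thus $\operatorname{spr}J\ge\operatorname{spr}T_\mu(G)$, and Lemma 4 gives (ii). ∎
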